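\documentclass[a4paper,11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\IP}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\cH}{\mathcal H}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\begin{document}

\title{Portfolio liquidation under small market impact:\\ a short proof of convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit a liquidation model with instantaneous impact, transient impact and stochastic resilience. Horst and Kivman proved in a Markovian factor model that, as the instantaneous impact vanishes, the optimal portfolios converge to the optimal portfolio of a model with semimartingale strategies. The convergence holds in probability, uniformly away from the endpoints and in the Skorohod $\mathcal M_2$ distance. We give a short proof of this result, based on a completion of squares and a truncation argument in the first order condition. It does not use the singular Riccati system. Convergence is obtained, with an error bound, for all bounded, continuous and adapted resilience and risk processes, the former bounded away from zero and the latter non-negative. If they are semimartingales, as in the factor model, then the limit is the optimal semimartingale portfolio.
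\end{abstract}

\section{Introduction}

Two descriptions of price impact dominate the literature on optimal liquidation. In the models of Bertsimas and Lo~\cite{BL} and Almgren and Chriss~\cite{AC}, fast trading is penalized by a quadratic cost, and in continuous time this leads to absolutely continuous portfolios. In the model of Obizhaeva and Wang~\cite{OW}, trades shift the price by an amount that fades over time, and the optimal strategy begins and ends with a block trade. Graewe and Horst~\cite{GH} and Horst and Xia~\cite{HX} combined the two effects and allowed for stochastic resilience. They describe the optimal strategy through a Riccati system of BSDEs, which is singular at the terminal time if liquidation is mandatory.

Horst and Kivman~\cite{HK} let the instantaneous impact factor $\eta$ in this model tend to zero. For coefficients driven by a diffusion, they showed that the optimal portfolios converge in probability, both locally uniformly on $(0,T)$ and in the $\mathcal M_2$ distance, and that the limit is optimal among semimartingale strategies \cite[Theorem~2.7, Proposition~2.8, Theorem~2.15]{HK}. They first establish the convergence of the Riccati system, then that of the resulting stiff state equation, and finally approximate arbitrary semimartingale strategies by absolutely continuous ones. We are not aware of another proof of their convergence theorem.

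This paper proves all three statements directly, including the one-sided bounds at the endpoints and the uniformity in the terminal penalty. No Markovian structure is needed. Apart from standard stochastic calculus, we only use the existence and comparison theorems for scalar Lipschitz BSDEs. The convergence of the Riccati coefficients \cite[Proposition~2.6]{HK}, an intermediate step of the original argument, is neither used nor reproved.

The methods closest to ours are those of Ackermann et al.~\cite{AKU1,AKU2} and of Nutz and Voss~\cite{NV}. In \cite{AKU2}, general models without instantaneous impact are reduced to linear-quadratic problems whose state is a ``hidden deviation''. Up to sign and scaling this is the process $Z$ below, which also appears in \cite{HK}. Our cost identity (Lemma~\ref{lem:square}) is an instance of that reduction followed by the usual completion of squares, and its first step goes back to Fruth et al.~\cite{FSU}. We claim no novelty for the identity, or for the fact that it solves the limiting problem. Nutz and Voss consider deterministic liquidity parameters and a random terminal position. They show that the optimal costs converge at the sharp rate $\sqrt\eta$, by testing with a smoothed limiting portfolio that is bridged to the terminal position. A cruder comparison of this kind, related also to the approximations in \cite{HK}, gives our $L^2$ estimate.

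The real difficulty is the passage from $L^2$ to uniform convergence. Even the sharp rate for the costs does not settle it, because an excursion of height one and duration $\sqrt\eta$ has a cost of order $\sqrt\eta$ as well. We observe that the optimal portfolio satisfies the first order condition of a tracking problem of the type studied by Bank et al.~\cite{BSV} and Bank and Vo{\ss}~\cite{BV}. The target depends on the portfolio, but only through time integrals and their conditional expectations. Hence $L^2$ convergence of the portfolios already gives \emph{uniform} convergence of the targets. It remains to show that a barrier for the target is almost a barrier for the portfolio, with constants independent of $\eta$. This is done in Lemma~\ref{lem:max} by adapting the truncation method of Stampacchia~\cite{St} to adapted test processes. That lemma and its use are the new ingredients.

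Section~\ref{sec:results} describes the two models and states the results. Sections~\ref{sec:proofs1} and~\ref{sec:proofs2} contain the proofs, and the appendix contains the abstract barrier estimate.

\medskip
\noindent{\bf Notation.} We work on $[0,T]$ with the augmented filtration $(\mathcal F_t)$ of a $d$-dimensional Brownian motion $W$. We put
\[
\langle X,X'\rangle:=\E\int_0^T X_tX'_t\dd t,\qquad \|X\|^2:=\langle X,X\rangle,\qquad \|X\|_*^2:=\E\sup_{t\le T}X_t^2 .
\]
The Hilbert space of real progressively measurable processes with $\|X\|<\infty$ is denoted $\cH$. The space $\cH^1$ consists of the processes $X_t=X_0+\int_0^t\dot X_s\dd s$ with $X_0\in\R$ and $\dot X\in\cH$. Martingales are taken in their continuous versions. Relations between random quantities hold almost surely.

\section{Problem formulation and main results}\label{sec:results}

We fix an initial position $x_0>0$, a transient impact factor $\gamma>0$, a resilience process $\rho$ and a risk process $\lambda$. The following is assumed throughout.

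\begin{assumption}\label{ass}
The processes $\rho$ and $\lambda$ are continuous and adapted, and there are constants such that $0<\underline\rho\le\rho\le\overline\rho$ and $0\le\lambda\le\overline\lambda$.
\end{assumption}

In \cite[Assumption~2.3]{HK}, the pair $(\rho,\lambda)$ is in addition a $C^{1,2}$ function of time and an It\^o diffusion, and hence a semimartingale. We write $\varphi:=\sqrt{\lambda+2\gamma\rho}$. The letter $C$ denotes constants that depend only on $T,x_0,\gamma,\underline\rho,\overline\rho,\overline\lambda$.

With a portfolio process $X\in\cH$ we associate its transient impact $Y^X$ and a process $Z^X$ by
\[
Y^X_t=\gamma(X_t-x_0)-\int_0^t\rho_sY^X_s\dd s,\qquad Z^X:=\gamma X-Y^X .
\]
However rough $X$ may be, $Z^X$ is absolutely continuous, with
\begin{equation}\label{eq:Z}
\dot Z^X=\rho\,(\gamma X-Z^X),\qquad Z^X_0=\gamma x_0 .
\end{equation}

\subsection{The model with absolutely continuous strategies}\label{sec:ac}

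Let $\eta>0$ and $N\in[\gamma+1,\infty]$. This range contains all terminal penalties allowed in \cite{HK}. The investor chooses a trading rate $\dot X\in\cH$, or equivalently a portfolio $X\in\cH^1$ with $X_0=x_0$, to minimize
\[
J^{\eta,N}(X):=\E\bigg[\int_0^T\Big(\frac\eta2\dot X_t^2+Y^X_t\dot X_t+\frac12\lambda_tX_t^2\Big)\dd t+\frac N2X_T^2-X_TY^X_T\bigg].
\]
For $N=\infty$ we impose the constraint $X_T=0$ and read $\infty\cdot0$ as $0$. There is a unique minimizer $\hat X^{\eta,N}$; see \cite{GH,HX}, or \eqref{eq:J} below for a direct argument. The associated processes are denoted $\hat Y^{\eta,N}$ and $\hat Z^{\eta,N}$.

The limit identified in \cite{HK} is built from a scalar BSDE.

\begin{lemma}\label{lem:B}
The BSDE
\begin{equation}\label{eq:B}
\mathrm dB_t=\varphi_t^{-2}\big(\gamma\rho_t^2B_t^2-2\lambda_t\rho_t(1-B_t)\big)\dd t+\beta_t\dd W_t,\qquad B_T=1,
\end{equation}
has a unique solution with $B$ bounded and $\beta\in\cH^d$. It satisfies $0<B\le1$.
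\end{lemma}

Define the continuous processes
\[
k:=\frac{\rho\,(2-B)}{\varphi^2},\qquad
\hat Z^0_t:=\gamma x_0\exp\Big(-\int_0^t\rho_s(1-\gamma k_s)\dd s\Big),\qquad
S:=k\hat Z^0 .
\]
Since $0<\gamma k<1$, we have $0<S<x_0$. The limiting state processes are
\[
\hat X^0:=\one_{[0,T)}\,S,\qquad \hat Y^0:=\gamma\hat X^0-\hat Z^0,
\]
with $\hat X^0_{0-}:=x_0$. They agree with those of \cite{HK}, where $B$, $\varphi k$ and $\varphi(1-\gamma k)$ are called $B^0$, $E^0$ and $D^0$.

The completed graph of a path is its graph together with the vertical segments that bridge its jumps, including a jump at time $0$. The distance $d_{\mathcal M_2}$ of two paths is the Hausdorff distance of their completed graphs for the maximum norm on $\R^2$. We can now state the convergence theorem.

\begin{theorem}\label{thm:conv}
Under Assumption~\ref{ass}, for all $\eps,\delta>0$ there is $\eta_0>0$ such that, for every $\eta\in(0,\eta_0]$ and $N\in[\gamma+1,\infty]$, the following hold simultaneously with probability at least $1-\delta$:
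\begin{itemize}
\item[i)] $\max\big(\hat X^{\eta,N}_t-\hat X^0_t,\ \hat Y^{\eta,N}_t-\hat Y^0_t\big)\le\eps$ for all $t\in[\eps,T)$;
\item[ii)] $\min\big(\hat X^{\eta,N}_t-\hat X^0_t,\ \hat Y^{\eta,N}_t-\hat Y^0_t\big)\ge-\eps$ for all $t\in[0,T-\eps]$;
\item[iii)] $d_{\mathcal M_2}\big(\hat X^{\eta,N},\hat X^0\big)\le\eps$.
\end{itemize}
\end{theorem}

We deduce the theorem from an estimate on the whole trading interval. Let
\[
\mu_h:=\sup_{|t-s|\le h}|S_t-S_s|,\qquad m(h):=\big(h+\E\mu_h^2\big)^{1/2}.
\]
As $S$ is bounded and continuous, $m(h)\to0$ for $h\to0$ by dominated convergence.

\begin{proposition}\label{prop:main}
Let $h:=\eta^{1/4}\le T/2$ and $N\in[\gamma+1,\infty]$. There is a random variable $R$ with $\E R^2\le Cm(h)^2$ such that $|\hat X^{\eta,N}_T|\le R$ and, for all $t\in[0,T]$,
\begin{gather}
\one_{[0,T-h]}(t)\,S_t-R\ \le\ \hat X^{\eta,N}_t\ \le\ S_t+\one_{[0,h)}(t)\,(x_0-S_0)+R,\label{eq:sandwich}\\
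|\hat Z^{\eta,N}_t-\hat Z^0_t|\le R.\notag
\end{gather}
\end{proposition}

\subsection{The model with semimartingale strategies}\label{sec:sm}

As in \cite{HK}, let $\mathcal A^0$ be the set of triples $\theta=(j^+,j^-,V)$ with the following properties. The processes $j^\pm$ are RCLL, predictable, non-decreasing, square integrable and of pure jump type. The process $V$ is a continuous semimartingale with $V_0=0$ and $\|V\|_*<\infty$. The portfolio $X^\theta:=x_0+j^+-j^-+V$ satisfies $X^\theta_T=0$. With $X=X^\theta$, the cost is
\[
J^0(\theta):=\E\bigg[\int_{(0,T]}Y^X_{t-}\dd X_t+\frac\gamma2[X]_T+\frac12\int_0^T\lambda_tX_t^2\dd t\bigg].
\]
Here and below, $[X]_T$ includes the contribution $(X_0-x_0)^2$ of the initial block trade. The portfolio $\hat X^0$ corresponds to
\[
\hat\theta:=\big(0,\ x_0-S_0+\one_{\{T\}}S,\ S-S_0\big).
\]

\begin{theorem}\label{thm:opt}
Suppose, in addition to Assumption~\ref{ass}, that $\rho$ and $\lambda$ are semimartingales. Then $\hat\theta\in\mathcal A^0$ and
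\[
\min_{\theta\in\mathcal A^0}J^0(\theta)=J^0(\hat\theta)=\tfrac12\gamma x_0^2B_0 .
\]
\end{theorem}

\section{Proofs for Section \ref{sec:ac}}\label{sec:proofs1}

\subsection{The cost functional and its minimizer}

We use two standard facts about scalar BSDEs $-\mathrm dB_t=f(t,B_t)\dd t-\beta_t\dd W_t$, $B_T=1$, whose driver is progressively measurable and uniformly Lipschitz in its second argument, with $f(\cdot,0)\in\cH$ \cite[Theorems~2.1 and~2.2]{EPQ}. First, there is a unique square integrable solution. Second, if $B'$ is the solution for another such driver $f'$ and $f'(t,B'_t)\le f(t,B'_t)$, then $B'\le B$; the same holds with both inequalities reversed.

\begin{proof}[Proof of Lemma \ref{lem:B}]
The driver of \eqref{eq:B} is $f(t,b)=\varphi_t^{-2}\big(2\lambda_t\rho_t(1-b)-\gamma\rho_t^2b^2\big)$. Let $B$ be the solution for the Lipschitz driver $f(t,b^+\wedge1)$. We have $f(t,1)\le0$, and $f(t,b)\ge-\overline\rho\,b$ for $b\in[0,1]$. Comparison gives $e^{-\overline\rho(T-t)}\le B_t\le1$, so $B$ solves \eqref{eq:B}. Any two bounded solutions solve a common truncated, hence Lipschitz, equation and therefore coincide.
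\end{proof}

For $X\in\cH$ we put
\[
u^X:=X-kZ^X .
\]
The process $\hat Z^0$ solves \eqref{eq:Z} for $X=S$, so $u^S=0$. With $\Lambda_t:=\exp(-\int_0^t\rho_s\dd s)$, equation \eqref{eq:Z} also gives, for $w\in\cH$,
\begin{equation}\label{eq:K}
u^{X+w}=u^X+w-k\,Kw,\qquad\text{where}\quad (Kw)_t:=\gamma\Lambda_t\int_0^t\Lambda_s^{-1}\rho_sw_s\dd s .
\end{equation}
Clearly $\|Kw\|\le C\|w\|$. The next lemma expresses the costs in both models through $u^X$.

\begin{lemma}\label{lem:square}
Let $X\in\cH$ be an RCLL semimartingale and $Y=Y^X$. Then
\begin{equation}\label{eq:square}
\E\bigg[2\int_{(0,T]}Y_{t-}\dd X_t+\gamma[X]_T+\int_0^T\lambda_tX_t^2\dd t+\gamma X_T^2-2X_TY_T\bigg]
=\gamma x_0^2B_0+\|\varphi u^X\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Write $Z=Z^X$. It\^o's formula for $Y^2$ reads
\[
2\int_{(0,T]}Y_{t-}\dd X_t+\gamma[X]_T=\frac1\gamma Y_T^2+\frac2\gamma\int_0^T\rho_tY_t^2\dd t .
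\]
Substituting $Y=\gamma X-Z$, we find that the random variable on the left of \eqref{eq:square} equals
\[
\frac1\gamma Z_T^2+\int_0^Tc_t\dd t,\qquad c:=\varphi^2X^2-4\rho XZ+\frac{2\rho}\gamma Z^2 .
\]
The drift in \eqref{eq:B} can be written as $\gamma\varphi^2k^2-2\rho(1-B)$. Together with \eqref{eq:Z} and $\varphi^2k=\rho(2-B)$, this gives
\[
\frac1\gamma\,\mathrm d(BZ^2)=\Big(\varphi^2k^2Z^2+2\rho BXZ-\frac{2\rho}\gamma Z^2\Big)\dd t+\mathrm dM
=\big(\varphi^2(X-kZ)^2-c\big)\dd t+\mathrm dM
\]
for a local martingale $M$ with $M_0=0$. By \eqref{eq:Z}, $\sup_tZ_t^2\le C(1+\int_0^TX_t^2\dd t)$. The last display shows that $\sup_t|M_t|$ has a bound of the same form, so $M$ is a martingale. We integrate, take expectations and use $B_T=1$.
\end{proof}

For $X\in\cH^1$ with $X_0=x_0$ we have $[X]_T=0$, and the lemma becomes
\begin{equation}\label{eq:J}
2J^{\eta,N}(X)=\gamma x_0^2B_0+\eta\|\dot X\|^2+\|\varphi u^X\|^2+(N-\gamma)\,\E X_T^2 .
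\end{equation}
This is a continuous and strongly convex function of $\dot X$. Its domain is $\cH$ if $N<\infty$, and a non-empty closed affine subspace of $\cH$ if $N=\infty$. Hence it has a unique minimizer.

For the rest of this section we abbreviate $X:=\hat X^{\eta,N}$, $Z:=Z^X$ and $u:=u^X$. We show that $X$ tracks a target $\Sigma$ whose \emph{uniform} distance from $S$ is controlled by $\|u\|$.

\begin{lemma}\label{lem:foc}
There is a continuous adapted process $\Sigma$ such that
\begin{equation}\label{eq:target}
\|Z-\hat Z^0\|_*+\|\Sigma-S\|_*\le C\|u\|
\end{equation}
and such that, for every $w\in\cH^1$ with $w_0=0$ and with $w_T$ lying between $0$ and $X_T$,
\begin{equation}\label{eq:foc}
\eta\langle\dot X,\dot w\rangle+\langle\varphi^2(X-\Sigma),w\rangle\le0 .
\end{equation}
\end{lemma}

\begin{proof}
The portfolio $X+aw$ is admissible for every $a\in\R$, because for $N=\infty$ we have $X_T=0$ and hence $w_T=0$. Differentiating \eqref{eq:J} at $a=0$ with the help of \eqref{eq:K} yields
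\[
\eta\langle\dot X,\dot w\rangle+\langle\varphi^2u,\,w-k\,Kw\rangle=-(N-\gamma)\,\E[X_Tw_T]\le0 .
\]
By Fubini's theorem and the tower property, $\langle\varphi^2u,k\,Kw\rangle=\langle P,w\rangle$ for
\[
P_s:=\gamma\rho_s\Lambda_s^{-1}\,\E\Big[\int_s^T\Lambda_t\varphi_t^2k_tu_t\dd t\,\Big|\,\mathcal F_s\Big].
\]
The conditional expectation is a martingale minus an absolutely continuous process, so $P$ is continuous. Thus \eqref{eq:foc} holds with $\Sigma:=kZ+\varphi^{-2}P$.

Since $|P_s|\le C\,\E[\int_0^T|u_t|\dd t\,|\,\mathcal F_s]$, Doob's inequality gives $\|P\|_*\le C\|u\|$. By \eqref{eq:Z}, the difference $\zeta:=Z-\hat Z^0$ solves
\[
\dot\zeta=-\rho(1-\gamma k)\zeta+\gamma\rho u,\qquad\zeta_0=0,
\]
so $|\zeta|\le\gamma\overline\rho\int_0^T|u_t|\dd t$. Now \eqref{eq:target} follows from $\Sigma-S=k\zeta+\varphi^{-2}P$.
\end{proof}

\subsection{Proof of the convergence results}

\begin{proof}[Proof of Proposition \ref{prop:main}]
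Write $m=m(h)$. We construct two barriers, use them to bound $\|u\|$, and then show that $X$ almost stays between them.

\emph{Step 1: the barriers.} The moving average $S^h_t:=\frac1h\int_{t-h}^tS_{s\vee0}\dd s$ belongs to $\cH^1$ and satisfies
\[
S^h_0=S_0,\qquad 0\le S^h\le x_0,\qquad |S^h-S|\le\mu_h,\qquad h|\dot S^h|\le\mu_h .
\]
We raise it near the initial time and lower it near the terminal time:
\[
U_t:=S^h_t+(x_0-S_0)\Big(1-\frac th\Big)^+,\qquad L_t:=S^h_t\,\min\Big(1,\frac{T-t}h\Big).
\]
Then $0\le L\le S^h\le U$, $U_0=x_0$ and $L_T=0$, and $L=U$ on $[h,T-h]$. Each of $|U-S|$, $|L-S|$, $h|\dot U|$ and $h|\dot L|$ is bounded by $\mu_h+x_0\one_{[0,h]\cup[T-h,T]}$. Therefore
\begin{equation}\label{eq:barriers}
\|U-S\|+\|L-S\|+h\|\dot U\|+h\|\dot L\|\le Cm .
\end{equation}

\emph{Step 2: the $L^2$ estimate.} Let $\tilde X$ be equal to $U$ on $[0,T/2]$ and to $L$ on $[T/2,T]$. It belongs to $\cH^1$ and runs from $x_0$ to $0$, so it is admissible for every $N$. By \eqref{eq:K} and $u^S=0$, we have $\|u^{\tilde X}\|\le C\|\tilde X-S\|$. Comparing $X$ with $\tilde X$ in \eqref{eq:J}, and using \eqref{eq:barriers} and $\eta=h^4$, we obtain
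\[
\|\varphi u\|^2+(N-\gamma)\,\E X_T^2\le\eta\|\dot{\tilde X}\|^2+\|\varphi u^{\tilde X}\|^2\le C(h^2+1)\,m^2\le Cm^2 .
\]
In view of $N-\gamma\ge1$ and \eqref{eq:target}, this implies
\begin{equation}\label{eq:energy}
(\E X_T^2)^{1/2}+\|Z-\hat Z^0\|_*+\|\Sigma-S\|_*\le Cm .
\end{equation}

\emph{Step 3: the uniform estimate.} Both $(\Sigma-U)^+$ and $(L-\Sigma)^+$ are bounded by $|\Sigma-S|+\mu_h$. Property \eqref{eq:foc} is preserved when $X$, $\Sigma$ and $w$ all change sign. Hence Lemma~\ref{lem:max} applies to $(X,\Sigma,U)$ and to $(-X,-\Sigma,-L)$. Since $\eta^{1/4}=h$, it follows from \eqref{eq:barriers} and \eqref{eq:energy} that
\[
\|(X-U)^+\|_*+\|(L-X)^+\|_*\le Cm .
\]
Finally, $U\le S+\one_{[0,h)}(x_0-S_0)+\mu_h$ and $L\ge\one_{[0,T-h]}S-\mu_h$. The assertion thus holds with
\[
R:=\mu_h+|X_T|+\sup_{t\le T}\Big((X_t-U_t)^++(L_t-X_t)^++|Z_t-\hat Z^0_t|\Big).\qedhere
\]
\end{proof}

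\begin{proof}[Proof of Theorem \ref{thm:conv}]
Let $h$ and $R$ be as in Proposition~\ref{prop:main}. By Chebyshev's inequality, the event
\[
\big\{h+\mu_h+(1+\gamma)R\le\eps\big\}
\]
has probability at least $1-C\eps^{-2}m(h)^2$. This exceeds $1-\delta$ for all small $\eta$, uniformly in $N$. We argue on this event. Assertions i) and ii) follow at once from the proposition, because $h\le\eps$, $\hat X^0=S$ on $[0,T)$, and
\[
\hat Y^{\eta,N}-\hat Y^0=\gamma(X-\hat X^0)-(Z-\hat Z^0).
\]

For iii), put $r:=R+\mu_h$. The completed graph $\Gamma$ of $\hat X^0$ consists of the graph of $S$ and the two segments $\{0\}\times[S_0,x_0]$ and $\{T\}\times[0,S_T]$. By \eqref{eq:sandwich},
\begin{align*}
S_0-r\le X\le x_0+r&\quad\text{on }[0,h],\\
|X-S|\le R&\quad\text{on }[h,T-h],\\
-r\le X\le S_T+r&\quad\text{on }[T-h,T].
\end{align*}
So every point of the graph of $X$ lies within $h+r$ of $\Gamma$. Conversely, $(t,S_t)$ lies within $h+r$ of $(t',X_{t'})$, where $t'$ is the point of $[h,T-h]$ nearest to $t$. Moreover,
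\[
X_0=x_0,\qquad|X_h-S_0|\le r,\qquad|X_{T-h}-S_T|\le r,\qquad|X_T|\le r .
\]
By the intermediate value theorem on $[0,h]$ and on $[T-h,T]$, every point of the two segments also lies within $h+r$ of the graph of $X$. Hence $d_{\mathcal M_2}(X,\hat X^0)\le h+r\le\eps$.
\end{proof}

\section{Proofs for Section \ref{sec:sm}}\label{sec:proofs2}

\begin{proof}[Proof of Theorem \ref{thm:opt}]
By It\^o's formula, $k$ and hence $S$ are continuous semimartingales, and $S$ is bounded. The process $x_0-S_0+\one_{\{T\}}S$ is RCLL, predictable, bounded and of pure jump type. It is non-negative and non-decreasing because $0<S<x_0$. As $X^{\hat\theta}=\hat X^0$ vanishes at $T$, we have $\hat\theta\in\mathcal A^0$.

For every $\theta\in\mathcal A^0$, the portfolio $X^\theta$ is an RCLL semimartingale in $\cH$ with $X^\theta_T=0$. Lemma~\ref{lem:square} therefore gives
\[
2J^0(\theta)=\gamma x_0^2B_0+\big\|\varphi\,u^{X^\theta}\big\|^2 .
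\]
The last term vanishes for $\theta=\hat\theta$, since $\hat X^0=S$ on $[0,T)$ and $u^S=0$.
\end{proof}

\appendix

\section{A maximum principle for tracking problems}

The following estimate does not depend on the liquidation model. Of $\varphi$ it uses only that it is bounded and bounded away from zero. We lift the barrier by a non-decreasing adapted process that chases the target, and then test with the excess of $X$ over the lifted barrier.

\begin{lemma}\label{lem:max}
Let $\eta>0$, let $X\in\cH^1$, and let $\Sigma$ be continuous and adapted with $\|\Sigma\|_*<\infty$. Assume that
\begin{equation}\label{eq:vi}
\eta\langle\dot X,\dot w\rangle+\langle\varphi^2(X-\Sigma),w\rangle\le0
\end{equation}
for every $w\in\cH^1$ with $w_0=0$ and with $w_T$ lying between $0$ and $X_T$. Then, for every $U\in\cH^1$ with $U_0\ge X_0$ and $U_T\ge0$,
\[
\|(X-U)^+\|_*\le C\Big(\eta^{1/4}\|\dot U\|+\|(\Sigma-U)^+\|_*\Big),
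\]
where $C$ depends only on the bounds on $\varphi$.
\end{lemma}

\begin{proof}
Put $G:=\sup_{t\le T}(\Sigma_t-U_t)^+$, and let $A$ be the pathwise solution of the Lipschitz ODE
\[
\sqrt\eta\,\dot A=(\Sigma-U-A)^+,\qquad A_0=0 .
\]
The process $A$ is adapted and non-decreasing, and $\dot A=0$ whenever $A\ge G$. Hence $0\le A\le G$ and $0\le\sqrt\eta\,\dot A\le G$, so that
\begin{equation}\label{eq:A}
\sqrt\eta\int_0^T\dot A_t^2\dd t\le G\,A_T\le G^2 .
\end{equation}

Let $w:=(X-U-A)^+$. Then $w\in\cH^1$, with $\dot w=\one_{\{w>0\}}(\dot X-\dot U-\dot A)$ almost everywhere. We have $w_0=0$ because $U_0\ge X_0$, and $0\le w_T\le X_T^+$ because $U_T+A_T\ge0$. So $w$ may be used in \eqref{eq:vi}. On $\{w>0\}$,
\[
\dot X=\dot w+\dot U+\dot A\qquad\text{and}\qquad X-\Sigma=w-(\Sigma-U-A)\ge w-\sqrt\eta\,\dot A .
\]
Thus \eqref{eq:vi} yields
\[
\eta\|\dot w\|^2+\|\varphi w\|^2\le-\eta\langle\dot U+\dot A,\dot w\rangle+\sqrt\eta\,\langle\varphi\dot A,\varphi w\rangle .
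\]
Applying $ab\le\frac12(a^2+b^2)$ to both terms on the right, we arrive at
\[
\eta\|\dot w\|^2+\|\varphi w\|^2\le\eta\big(\|\dot U+\dot A\|^2+\|\varphi\dot A\|^2\big).
\]
Since $w_0=0$,
\[
\sup_{t\le T}w_t^2\le2\int_0^T|w_t\dot w_t|\dd t\le\frac1{\sqrt\eta}\int_0^T\big(\eta\dot w_t^2+w_t^2\big)\dd t .
\]
The last two displays and \eqref{eq:A} give
\[
\|w\|_*^2\le C\sqrt\eta\,\big(\|\dot U\|^2+\|\dot A\|^2\big)\le C\big(\sqrt\eta\,\|\dot U\|^2+\E G^2\big).
\]
The assertion follows from $(X-U)^+\le w+A\le w+G$.
\end{proof}

\end{document}
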